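# Interpolation Is Not Enough: Tight Query Complexity of Bi-level Optimization with an Interpolating Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Polyak steps and line searches owe their fast rates to interpolation. Fan et al. brought both to bi-level optimization (BO), measuring lower-level noise by a function-value gap that vanishes under interpolation. We determine how fast any method can be when this gap is exactly zero and the upper level is noiseless. We consider smooth problems with a strongly convex lower level, fixed problem constants and unrestricted dimension.

First, we show that every randomized algorithm still needs $\Omega(\epsilon^{-4})$ queries to reach $\mathbb E\|\nabla F\|\le\epsilon$, even if it may reuse samples and observe derivatives of all orders. Second, we identify the regularity that makes interpolation useful. Suppose the sampled Hessians have modulus of continuity $\omega$, and let $n_\omega$ be the least $n$ with $\omega(2^{-n})\le\epsilon\sqrt n$. With values, gradients and Hessian-vector products, the optimal number of queries is $\Theta(n_\omega\epsilon^{-2})$ whenever $n_\omega\ge2\log_2(1/\epsilon)$. Every exponent in $(2,4]$ occurs, and alternating SGD with $\Theta(n_\omega)$ lower-level steps per iteration attains the bound.

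## 1 Introduction

Hyperparameter optimization, meta-learning and data distillation all lead to problems of the form

$$\min_x F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\qquad g=\mathbb E_\psi[g_\psi].\tag{1}$$

When $g$ is strongly convex in $y$, the hypergradient is $\nabla F(x)=\bar\nabla f(x,y^*(x))$, where

$$\bar\nabla f=\nabla_xf+G\,\nabla_yf,\qquad G=-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}.\tag{2}$$

Alternating methods take $T$ stochastic steps in $y$, estimate (2), and then take one step in $x$.

Fan, Choné-Ducasse, Schmidt and Thrampoulidis [1] choose the two learning rates by stochastic Polyak steps (BiSPS) or line search (BiSLS). Their Theorem 3 bounds the average squared hypergradient of BiSPS by $\tilde O(K^{-1/2})$ after $K$ upper-level iterations. A distinctive feature of that theorem is its noise model. The usual bound on the lower-level gradient variance is replaced by

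$$\mathbb E_\psi\big[g_\psi(x,y^*(x))-\min_y g_\psi(x,y)\big]\le\sigma_g^2\qquad\text{for all }x.\tag{3}$$

The case $\sigma_g=0$ is *interpolation*: all samples have the same minimizer. In single-level convex problems, this is the case in which Polyak steps and line searches recover the rates of gradient descent [6, 7].

Noise in $f$ already forces $\epsilon^{-4}$ queries in general [10], so we take $f$ to be noiseless and ask: **if the lower level interpolates exactly, can any method approach the deterministic rate $\epsilon^{-2}$?**

There is good reason to expect so. SGD then finds $y^*(x)$ at a linear rate. Moreover, differentiating $\nabla_yg_\psi(x,y^*(x))=0$ shows that every sample is consistent with the true Jacobian of $y^*$. We show that the answer is nevertheless no under the assumptions of [1], and we determine what must be added to them.

### 1.1 Related Work

**Upper bounds for stochastic BO.** Following Ghadimi and Wang [2], alternating SGD was shown to need $\tilde O(\epsilon^{-4})$ samples [3, 4]. Variance reduction gives $\tilde O(\epsilon^{-3})$ when the sampled Hessians are Lipschitz [5]. We state all rates for $\|\nabla F\|\le\epsilon$, whereas [1] uses the squared norm.

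**Lower bounds.** The single-level bounds are $\Omega(\epsilon^{-2})$ without noise [9] and $\Omega(\epsilon^{-4})$ with bounded variance [10]. Single-level bounds that allow sample reuse appear in [15].

The closest earlier lower bound for BO is that of Kwon, Kwon and Lyu [11]. They prove $\Omega(\epsilon^{-6})$, and $\Omega(\epsilon^{-4})$ under stochastic smoothness, for first-order oracles that are reliable only near $y^*(x)$. Recent work treats globally unbiased first-order oracles with bounded variance [12, 13, 14] and finite sums [16]. To our knowledge, none of these results covers an interpolating lower level with a noiseless upper level. There, nothing beyond the deterministic exponent 2 was known to be necessary.

**Interpolation.** The closest positive result is due to Iutzeler, Pauwels and Vaiter [8]. They show that the derivatives of SGD iterates converge linearly under interpolation, provided each sample has a Lipschitz Hessian. Fan et al. assume a Lipschitz Hessian only for the mean $g$. This difference turns out to decide the complexity.

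## 2 Summary of Contributions

**Interpolation alone does not improve the rate.** We construct $C^\infty$ finite sums that satisfy the assumptions of [1] with $\sigma_g=0$ and no upper-level noise, and on which every algorithm needs $\Omega(\epsilon^{-4})$ queries. Each sample even coincides with $g$ near the graph of $y^*$. The bound covers line searches and Polyak steps, and it persists when the oracle returns derivatives of all orders (Theorems 1 and 2).

**A tight law for the regularity of the samples.** With Hessian-vector products, the complexity is governed by the modulus of continuity $\omega$ of the sampled Hessians (Theorems 1 and 3).

| Sampled Hessians | Optimal number of queries |
|---|---|
| bounded, as in [1] | $\Theta(\epsilon^{-4})$ |
| modulus of order $\log^{-\beta}(1/\tau)$, $\beta>0$ | $\Theta(\epsilon^{-2-2/(1+2\beta)})$ |
| $M$-Lipschitz, $M\ge\epsilon^{-2}$ | $\Theta(\epsilon^{-2}\min\{\log M,\epsilon^{-2}\})$ |

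The law reflects a trade-off. Taking $O(n)$ lower-level steps brings $y$ within $2^{-n}$ of $y^*(x)$, where the hypergradient noise has size $\omega(2^{-n})$. Averaging $n$ samples divides this noise by $\sqrt n$. Our lower bound shows that no combination of solving, averaging and reusing samples does better.

**The construction.** At distance $d$ from the graph of $y^*$, interpolation forces the noise in $g_\psi$ to be $O(d^2)$. Such noise can still have a Hessian of constant size, and the hypergradient depends on the Hessian. We use three components.

1. A *chain* of $\Theta(\epsilon^{-2})$ hidden directions must be discovered in order.
2. A *mask*, whose width is comparable to the lower-level error, lets each sample reveal only two of the $\Theta(n_\omega)$ pieces of the next direction. The mask switches off very close to the graph, which gives exact interpolation.
3. A *delay line* in the lower level keeps the algorithm out of that region for $\Theta(n_\omega)$ queries after each discovery.

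Several ingredients are borrowed. Gated chains, soft projections and random rotations come from [9, 10], and chains of blocks also appear in [16]. Dead zones that hide small coordinates come from [17]. Encoding the hard function in a clipped quadratic lower level follows [11]. The delay line is a randomized relative of Nesterov's chain [21], analyzed by conditional rotation invariance as in [18]. Theorem 2 uses a doubly exponential chain in the spirit of [19], and the mask width imitates the regularized distance of [20]. What is new is the mask that is compatible with exact interpolation, and its coupling to the delay line.

**A matching algorithm.** The Neumann estimator in [1] draws the mixed derivative independently of the Hessians. Algorithm 1 takes both from the same batch. It is a reverse-mode analogue of the recursion in [8], with geometric batch sizes as in [3]. We write $g_{\mathcal B}$ for the average of $g_\psi$ over a batch $\mathcal B$.

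> **Algorithm 1.** Input: integers $n,\Gamma,K$ and a step size $\alpha$. Set $x^0=0$. For $k=0,\dots,K-1$:
>
> 1. Starting at $y=0$, take $T=\Gamma n$ steps $y\leftarrow y-\frac12\nabla_yg_\psi(x^k,y)$ with fresh samples. Put $z=(x^k,y)$.
> 2. Set $(h_0,v_0)=\nabla f(z)$. For $i=1,\dots,N=\Gamma n$, draw a fresh batch $\mathcal B_i$ of size $\lceil\Gamma n(7/8)^i\rceil$ and set
> $$(h_i,v_i)=(h_{i-1},v_{i-1})-\tfrac12\nabla^2g_{\mathcal B_i}(z)\,(0,v_{i-1}).$$
> 3. Set $x^{k+1}=x^k-\alpha h_N$.
>
> Return one of $x^0,\dots,x^{K-1}$ uniformly at random.

## 3 Complexity Results

### 3.1 Problem class and oracle

Write $z=(x,y)$. Up to a normalization of the starting point, the first three assumptions are those of Theorem 3 in [1], with numerical constants, no upper-level noise and $\sigma_g=0$.

**Assumption 1.** The function $f$ is deterministic, $\|\nabla f\|\le2$, and $\nabla f$ is 1-Lipschitz. Moreover, $F(0)-\inf F\le1$ and $\|y^*(0)\|\le1$.

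**Assumption 2.** Each $g_\psi$ is $C^2$, is convex in $y$, and satisfies $\|\nabla^2g_\psi\|\le2$. The sampled gradients and Hessians are unbiased. The mean $g$ is $\frac12$-strongly convex in $y$, and $\nabla^2g$ is 1-Lipschitz.

**Assumption 3.** For every $\psi$ and $x$, the point $y^*(x)$ minimizes $g_\psi(x,\cdot)$.

A *modulus* is a nondecreasing concave function $\omega:(0,\infty)\to(0,4]$ with $\omega(\tau)\ge\min\{\tau,4\}$. Every modulus satisfies

$$\omega(\tau')\le\omega(\tau)\max\{1,\tau'/\tau\}\qquad\text{for all }\tau,\tau'>0.\tag{4}$$

**Assumption 4.** For every $\psi$ and $z\ne z'$, we have $\|\nabla^2g_\psi(z)-\nabla^2g_\psi(z')\|\le\omega(\|z-z'\|)$.

For $\omega\equiv4$, Assumption 4 follows from Assumption 2. This is the setting of [1].

Let $\psi_1,\psi_2,\dots$ be independent samples. A *query* consists of a point $z=(x,y)$, a vector $v$ and a label $i$. The oracle returns

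$$f(z),\quad\nabla f(z),\quad g_{\psi_i}(z),\quad\nabla g_{\psi_i}(z),\quad\nabla^2g_{\psi_i}(z)\,v,\quad\min_{y'}g_{\psi_i}(x,y').$$

Labels may be reused at will. Let $\mathsf Q_\omega(\epsilon)$ be the least query budget with which some randomized algorithm achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on every problem satisfying Assumptions 1–4, in every finite dimension. The algorithm may know $\omega$ and $\epsilon$. Define

$$n_\omega(\epsilon)=\min\{n\in\mathbb N,\ n\ge1:\ \omega(2^{-n})\le\epsilon\sqrt n\}.\tag{5}$$

### 3.2 Lower bounds

**Theorem 1.** There are absolute constants $c,\epsilon_0>0$ such that, for every modulus $\omega$ and every $\epsilon\le\epsilon_0$ with $n_\omega(\epsilon)\ge2\log_2(1/\epsilon)$,

$$\mathsf Q_\omega(\epsilon)\ge c\,n_\omega(\epsilon)\,\epsilon^{-2}.$$

The hard problems are $C^\infty$ finite sums. Each sample is $\frac12$-strongly convex in $y$ and equals $g$ on a neighborhood of the graph of $y^*$.

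A single full Hessian would defeat the delay line. In the setting of [1], however, full Hessians do not help either.

**Theorem 2.** There are absolute constants $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Every randomized algorithm that achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on all $C^\infty$ problems satisfying Assumptions 1–3 needs at least $c\epsilon^{-4}$ queries. This is true even if each query also returns all derivatives of $f$ and $g_{\psi_i}$ at $z$.

**Remark 1.** These theorems count queries, whereas Theorem 3 of [1] counts upper-level iterations. They imply that no method using a bounded number of queries per iteration can improve the $K^{-1/2}$ rate under the assumptions of [1]. This holds for every choice of learning rates, even when $\sigma_g=0$.

### 3.3 A matching upper bound

**Theorem 3.** There are absolute constants $C,\Gamma,\alpha>0$ such that, for every modulus $\omega$ and every $\epsilon\le1/2$, Algorithm 1 with $n=n_\omega(\epsilon)$ and $K=\lceil4/(\alpha\epsilon^2)\rceil$ achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ under Assumptions 1–4. It makes at most $C\,n_\omega(\epsilon)\,\epsilon^{-2}$ queries.

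**Remark 2.** The table in Section 2 follows by evaluating (5) for small $\epsilon$.

- For $\omega\equiv4$, we have $n_\omega=\lceil16/\epsilon^2\rceil$.
- If $\omega(\tau)\asymp\log^{-\beta}(1/\tau)$ near zero, then $n_\omega\asymp\epsilon^{-2/(1+2\beta)}$, with constants depending on $\omega$.
- If $\omega(\tau)=\min\{M\tau,4\}$ with $M\ge\epsilon^{-2}$, then
$$\min\{\log_2M,\epsilon^{-2}\}\le n_\omega\le\min\{\lceil\log_2(M/\epsilon)\rceil,\lceil16/\epsilon^2\rceil\}.$$

The condition of Theorem 1 holds in all three cases. When it fails, Theorem 3 gives $O(\epsilon^{-2}\log(1/\epsilon))$, and we make no claim about that logarithm.

## 4 Conclusion

Under the assumptions used to analyze BiSPS, exact interpolation leaves the worst-case query complexity at $\epsilon^{-4}$. Interpolation helps to the extent that sampled Hessians are continuous, and (5) gives the resulting number of lower-level steps. The transition is slow: among problems with Lipschitz sampled Hessians, the $\epsilon^{-4}$ barrier requires a Lipschitz constant exponential in $\epsilon^{-2}$.

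Our hard problems have very large dimension, and we do not track the condition number. The complexity in fixed dimension, and the analogue of (5) for full-Hessian oracles, remain open.

## Appendix A. Proofs of Theorems

Derivatives are measured in operator norm. The letter $C$ denotes absolute constants, which do not depend on the small constant $\gamma$ introduced below.

### A.1 The hard instance

**Parameters.** Let $n=n_\omega(\epsilon)\ge2\log_2(1/\epsilon)$, and set

$$\lambda=36\epsilon,\quad r=\frac\lambda\gamma,\quad J=\Big\lfloor\frac{\gamma^2}{\lambda^2}\Big\rfloor,\quad \ell=\lfloor\gamma^2n\rfloor,\quad m=2048\ell,\quad a=\lambda\sqrt m,\quad t=\frac{4^{-4\ell}r}{40}.$$

We first fix a sufficiently small absolute constant $\gamma$. We then choose $\epsilon_0$ small enough that $\ell\ge1$, $J\ge2$, $n\ge4$ and $r\le\frac12$.

Since $r/40\ge\epsilon\ge2^{-n/2}$ and $8\ell\le n/4$, we have $t\ge2^{1-n}$. The minimality of $n$ in (5) gives $\omega(t)>\epsilon\sqrt{n-1}$. Hence

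$$a\le C\gamma\,\omega(t),\qquad\text{and in particular } a\le\tfrac14.\tag{6}$$

**Cutoffs.** Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac14]$ and $\chi=0$ on $[\frac12,\infty)$. For $\tau>0$, put

$$\theta_\tau(v)=v\,\chi\Big(\frac{v^2}{4\tau^2}\Big),\qquad\Lambda(v)=\int_{-\infty}^v\big(1-\chi(4v')\big)\,dv'.$$

Then $\theta_\tau(v)=v$ for $|v|\le\tau$, $\theta_\tau(v)=0$ for $|v|\ge\sqrt2\tau$, and $|\theta_\tau|\le2\tau$. Also, $\Lambda$ is nondecreasing, $\Lambda=0$ on $(-\infty,\frac1{16}]$, and $\Lambda'=1$ on $[\frac18,\infty)$.

For $v\in\mathbb R^D$, let $R(v)=\sqrt{1+\|v\|^2}$ and $P(v)=v/R(v)$. The map $P$ and its first three derivatives are bounded independently of $D$.

**The chain.** The upper variable is $x=(x_1,\dots,x_J)\in(\mathbb R^D)^J$. Block $i$ carries orthonormal vectors $\xi_{i1},\dots,\xi_{im}$. Define

$$e_i=\frac1{\sqrt m}\sum_l\xi_{il},\qquad X_{il}=r\langle\xi_{il},P(x_i/r)\rangle,\qquad c_i=\langle e_i,P(x_i/r)\rangle\in(-1,1),$$

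$$A_i=\chi(2c_i)\,\chi\Big(\sum_{i'<i}\chi(c_{i'})^2\Big),\qquad u=\lambda r\sum_iA_ic_i=\frac am\sum_iA_i\sum_lX_{il}.$$

The lower variable is $y=(y_0,w)$ with $y_0\in\mathbb R$. With $\kappa_0=1+4\|\chi'\|_\infty$, set

$$f=-y_0+\lambda r\Big[\tfrac12\sum_iR(x_i/r)-\sum_iA_i-\kappa_0\sum_i\Lambda(c_i)\Big].$$

**The delay line.** The variable $w$ consists of vectors $w_{ik}\in\mathbb R^D$ for $1\le i\le J$ and $1\le k\le4\ell$. Given orthogonal matrices $O_{ik}$, and writing $w_{i0}=x_i$, let

$$W=\tfrac12\sum_{i,k}\big\|w_{ik}-\tfrac14O_{ik}w_{i,k-1}\big\|^2.$$

Its minimizer in $w$ is $w^*_{ik}(x)=4^{-k}O_{ik}\cdots O_{i1}x_i$. The map $(x,w)\mapsto(O_{ik}w_{i,k-1})_{i,k}$ has norm at most one. Therefore

$$\nabla^2_{ww}W\succeq\tfrac9{16}I,\qquad\|\nabla^2W\|\le\tfrac{25}{16},\qquad 2W\ge\tfrac9{16}\|w-w^*(x)\|^2.\tag{7}$$

With $S=\theta_r(y_0)$ and $s=S-u$, the mean lower objective is

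$$g=\tfrac12(y_0^2-S^2)+W+\tfrac12s^2=\tfrac12y_0^2+W-Su+\tfrac12u^2.$$

**The mask.** For $\tau>0$, define

$$s_\tau=s+\frac am\sum_iA_i\sum_l\theta_\tau(X_{il})=S-\frac am\sum_iA_i\sum_l\big(X_{il}-\theta_\tau(X_{il})\big).\tag{8}$$

The width $\rho$, the switch $\zeta$ and the noise terms $\eta_j$ are

$$\rho=t+\sum_{\tau\in\{t,2t,4t,\dots\}}\tau\Big[1-\chi\Big(\frac{s_\tau^2}{4\tau^2}\Big)\Big],\qquad\zeta=1-\chi\Big(\frac{s^2+2W}{t^2}\Big),$$

$$\eta_j=a\sum_iA_i\Big(\theta_\rho(X_{ij})-\frac1m\sum_l\theta_\rho(X_{il})\Big).$$

A sample is a uniformly random pair $\psi=(j,j')\in[m]^2$, and

$$g_\psi=\tfrac12(y_0^2-S^2)+W+\tfrac12(s-\zeta\eta_j)(s-\zeta\eta_{j'}).\tag{9}$$

Since $j,j'$ are independent and $\sum_j\eta_j=0$, we have $\mathbb E_\psi g_\psi=g$. We will also use the identity

$$s-\eta_j=s_\rho-a\sum_iA_i\,\theta_\rho(X_{ij}),\tag{10}$$

where $s_\rho$ means (8) evaluated at $\tau=\rho(z)$.

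### A.2 Useful Lemmas

**Lemma 1.** The closed supports of the $A_i$ are disjoint, and $c_{i-1}>\frac14$ on the support of $A_i$ for $i\ge2$. For $0\le k\le3$,

$$\|\nabla^kA_i\|\le Cr^{-k},\qquad\|\nabla^ku\|\le C\lambda r^{1-k},\qquad\|\nabla^kS\|+\|\nabla^ks\|+\|\nabla^kX_{il}\|\le Cr^{1-k}.$$

Moreover, $|u|\le\lambda r$ and $|s|\le3r$.

*Proof.* Let $H=\sum_{i'<i}\chi(c_{i'})^2$. On the support of $A_i$, we have $c_i\le\frac14$ and $H\le\frac12$. The second inequality forces $c_{i'}>\frac14$ for every $i'<i$. This proves the first sentence.

The summands of $H$ depend on different blocks. Hence $\|\nabla H\|^2\le CH/r^2$. The derivatives of $H$ of orders $k=2,3$ are block diagonal, with norm at most $Cr^{-k}$. Since $\chi(H)$ is locally constant where $H>\frac12$, the bound on $A_i$ follows. The remaining bounds follow from the product rule, because at most one $A_i$ is nonzero near any point. ∎

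**Lemma 2.** The function $\rho$ is smooth and satisfies $\max\{t,|s|/4\}\le\rho\le t+4|s|$. For $0\le k\le3$ and every $\psi$,

$$\|\nabla^k(g_\psi-g)\|\le Ca\rho^{2-k}.$$

*Proof.* By (6) and (8), $|s_\tau-s|\le2a\tau\le\tau/2$. So the summand of $\rho$ indexed by $\tau$ is locally zero if $|s|<\tau/2$, and locally equal to $\tau$ if $|s|>2\tau$. As $|s|\le3r$, the sum is finite and $\rho$ is smooth.

Summing over $\tau\le2|s|$ gives $\rho\le t+4|s|\le13r$. If $|s|>2t$, the largest index $\tau<|s|/2$ contributes at least $|s|/4$. Otherwise $\rho\ge t\ge|s|/2$. This proves the two-sided bound.

At any point, the only summands that are not locally constant have $|s|/2\le\tau\le2|s|$. There are at most three of them, and each satisfies $\rho/9\le\tau\le6r$. For these indices, Lemma 1 gives $\|\nabla^ks_\tau\|\le C\tau^{1-k}$ for $1\le k\le3$. The chain rule then gives $\|\nabla^k\rho\|\le C\rho^{1-k}$.

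The map $(\tau,v)\mapsto\theta_\tau(v)=\tau\theta_1(v/\tau)$ has $k$-th derivatives bounded by $C\tau^{1-k}$, since $\theta_1$ has compact support. Combining this with Lemma 1 and $|s|/4\le\rho\le13r$, we obtain

$$\|\nabla^k\eta_j\|\le Ca\rho^{1-k},\qquad\|\nabla^ks\|\le C\rho^{1-k}\qquad(0\le k\le3).$$

The switch $\zeta$ is locally constant unless $s^2+2W\le t^2/2$. In that region, $\rho\le5t$ and $\|\nabla W\|\le C\sqrt W\le Ct$. So $\|\nabla^k(s^2+2W)\|\le Ct^{2-k}$ there, and consequently

$$\|\nabla^k\zeta\|\le C\rho^{-k}\qquad\text{everywhere}.\tag{11}$$

Finally, apply the product rule to $g_\psi-g=-\frac12s\zeta(\eta_j+\eta_{j'})+\frac12\zeta^2\eta_j\eta_{j'}$. ∎

**Lemma 3.** The instance satisfies Assumptions 1–4 and has the additional properties stated in Theorem 1. Moreover, $y^*(x)=(u(x),w^*(x))$ and $\min_yg_\psi(x,y)=0$.

*Proof.* By Lemma 1, the second and third derivatives of $-Su+\frac12u^2$ are at most $C\lambda$ and $C\lambda/r=C\gamma$, respectively. By Lemma 2 and (6), $\|\nabla^2(g_\psi-g)\|\le C\gamma$. For small $\gamma$, both Hessian bounds are at most $\frac1{32}$, and $\|\nabla^3g\|\le\frac12$. Together with (7), this proves Assumption 2 and the $\frac12$-strong convexity of every sample.

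For Assumption 4, let $\tau=\|z-z'\|$. Between $z$ and $z'$, the Hessian of $g$ changes by at most $\min\{\tau/2,1/16\}\le\omega(\tau)/2$. By Lemma 2 and $\rho\ge t$, the Hessian of $g_\psi-g$ changes by at most $Ca\min\{1,\tau/t\}$. By (6) and (4), this is at most $C\gamma\,\omega(\tau)\le\omega(\tau)/2$.

Since $|u|<r$, we have $S=y_0$ near $y_0=u$. Hence $\nabla_yg$ vanishes at $(u(x),w^*(x))$, which is therefore $y^*(x)$. In particular, $y^*(0)=0$. On the graph of $y^*$ we have $s=W=0$. So $\zeta=0$ and $g_\psi=g$ on a neighborhood of the graph. By convexity, Assumption 3 holds, and the minimum value is zero.

Lemma 1 and the block structure give $\|\nabla f\|\le1+C\lambda\sqrt J\le2$ and $\|\nabla^2f\|\le C\lambda/r\le1$. Finally,

$$F=\lambda r\Big[\tfrac12\sum_iR(x_i/r)-U(c)\Big],\qquad U(c)=\sum_iA_i(1+c_i)+\kappa_0\sum_i\Lambda(c_i).\tag{12}$$

Here $R\ge R(0)$ and $0\le U\le2+\kappa_0J$. So $F(0)-\inf F\le C\lambda rJ\le C\gamma\le1$. ∎

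**Lemma 4.** If $c_i(x)<\frac12$ for some $i$, then $\|\nabla F(x)\|\ge3\epsilon$.

*Proof.* Take the first such $i$. We claim that $\partial U/\partial c_i\ge1$.

The terms of $U$ with index below $i$ do not involve $c_i$. The terms with index above $i$ are nondecreasing in $c_i$, because $\chi$ is nonincreasing and $1+c_{i'}\ge0$. The term with index $i$ is $\chi(2c_i)(1+c_i)+\kappa_0\Lambda(c_i)$. Its derivative is at least $1$ for $c_i\le\frac18$, and at least $\kappa_0-3\|\chi'\|_\infty\ge1$ otherwise. This proves the claim.

Abbreviate $P=P(x_i/r)$ and $R=R(x_i/r)$, so that $\|P\|^2=1-R^{-2}$. By (12),

$$\lambda^{-1}\nabla_{x_i}F=\tfrac12P-\frac{\partial U}{\partial c_i}\cdot\frac{e_i-c_iP}{R}.$$

Since $c_i^2\le\|P\|^2$ and $c_i<\frac12$,

$$\langle e_i-c_iP,\,e_i-P\rangle=1-c_i^2-c_iR^{-2}\ge\tfrac12R^{-2}.$$

Therefore

$$\lambda^{-1}\langle\nabla_{x_i}F,\,e_i-P\rangle\le-\tfrac14+\tfrac12(R^{-2}-R^{-3})\le-\tfrac14+\tfrac2{27}<-\tfrac16.$$

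As $\|e_i-P\|\le2$, we get $\|\nabla F\|\ge\lambda/12=3\epsilon$. ∎

### A.3 Proof of Theorem 1

Put $Q=(J-1)\ell$, so that $Q\ge c\,n/\epsilon^2$. Consider an algorithm making fewer than $Q$ queries. Pad its run, and regard its output as the $x$-part of query number $Q$.

Draw the frames $(\xi_{il})_l$ and the matrices $O_{ik}$ independently and uniformly. We let $D\to\infty$ with all other parameters fixed. Condition on the algorithm's random seed and on $\psi_1,\psi_2,\dots$, which are independent of these objects.

**Step 1: a simulated run.** Divide the queries into phases $p=2,\dots,J$ of $\ell$ queries each. A simulator learns the hidden objects as follows.

- At the start of phase $p$, the whole frame of block $p-1$ is disclosed.
- After a query in phase $p$ with sample $(j,j')$ is issued, $\xi_{pj}$ and $\xi_{pj'}$ are disclosed.
- The simulator then computes $W(z)$, $\nabla W(z)$ and $\nabla^2W(z)v$.

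The last step takes four *rounds*. A round multiplies one vector by each $O_{ik}$, or one vector by each $O_{ik}^\top$. Four rounds suffice because, after expanding the squares, $W$ depends on $O_{ik}$ only through $\langle w_{ik},O_{ik}w_{i,k-1}\rangle$.

The simulator answers using the formulas of Section A.1, with every undisclosed $\xi_{il}$ replaced by zero. It reports the minimum value $0$. Thus each query of the simulated run is determined by the *history* of disclosed vectors and products.

Given the history, the frames and matrices remain independent, and they have the following laws.

- The undisclosed vectors of a block form a uniform orthonormal system orthogonal to the disclosed ones.
- Each matrix $O$ is known on a subspace $V$ of dimension at most $4Q$, and is a uniform isometry from $V^\perp$ to $(OV)^\perp$.

This follows by induction from rotation invariance, since each disclosure concerns a single object and is selected by the preceding history.

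**Step 2: undisclosed coordinates are small.** If $\xi_{il}$ is undisclosed when a query is issued, then the conditional second moment of $\langle\xi_{il},P(x_i/r)\rangle$ is at most $1/(D-m)$. By Markov's inequality and a union bound, with probability tending to one,

$$|\langle\xi_{il},P(x_i/r)\rangle|<\min\Big\{\frac tr,\frac1{32\sqrt m}\Big\}\tag{13}$$

for all queries and all such vectors.

**Step 3: the delay line cannot be traversed within a phase.** Fix a phase $p$, and write $O_k=O_{p-1,k}$. Let $q_0$ be the normalized sum of the vectors of block $p-1$ that were undisclosed just before this phase. Put $q_k=O_kq_{k-1}$. We claim that, with probability tending to one, every query of the phase satisfies

$$|\langle w_{p-1,4\ell},\,q_{4\ell}\rangle|\le\tfrac1{20}\|w_{p-1,4\ell}\|.\tag{14}$$

Let $V_k$ be the subspace on which $O_k$ is known after $b$ rounds of this phase. Define $\delta_k(b)=\mathbb E\|\Pi_{V_k}q_{k-1}\|^2$, where $\Pi$ denotes orthogonal projection.

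Conditionally on the history before the phase and on all the matrices, $q_0$ is uniform on the unit sphere of a subspace of dimension at least $D-m$. Hence $\delta_k(0)\le4Q/(D-m)$ for every $k\ge1$.

Now let $v$ be a unit vector determined by the history after $b$ rounds. This history includes $q_0$. Condition also on $O_1,\dots,O_{k-1}$, and write

$$q_k=O_k\Pi_{V_k}q_{k-1}+O_k\Pi_{V_k^\perp}q_{k-1}.$$

The first term is then fixed. The second is uniform on a sphere of radius at most one in $(O_kV_k)^\perp$. Thus, for $k\ge1$,

$$\mathbb E\langle v,q_k\rangle^2\le\delta_k(b)+\frac1{D-4Q},\tag{15}$$

and the term $\delta_k(b)$ can be omitted if $v\perp O_kV_k$.

Each round enlarges $V_k$ by at most one direction.

- A product with $O_k$ adds a unit vector $v\perp V_k$ determined by the history. This increases $\delta_k$ by $\mathbb E\langle v,q_{k-1}\rangle^2$.
- A product with $O_k^\top$ adds $O_k^\top v$, where the unit vector $v\perp O_kV_k$ is determined by the history. This increases $\delta_k$ by $\mathbb E\langle v,q_k\rangle^2$.

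In both cases, (15) gives

$$\delta_k(b+1)\le\delta_k(b)+\delta_{k-1}(b)+\frac1{D-4Q}\qquad(k\ge2).$$

By induction on $b$, $\delta_k(b)\to0$ as $D\to\infty$ whenever $k>b$. Every query of the phase is issued after fewer than $4\ell$ rounds. Applying (15) with $k=4\ell$, followed by Markov's inequality, proves the claim.

Fix $D$ so large that (13) and (14) hold throughout the simulated run with probability at least $\frac12$. Call this event $\mathcal E$.

**Step 4: on $\mathcal E$, the simulated answers are correct.** Consider a query in phase $p$. In every block $i\ge p$, at most $2\ell$ vectors have been disclosed. They contribute at most $\sqrt{2\ell/m}=\frac1{32}$ to $|c_i|$. By (13), the other vectors contribute less than $\frac1{32}$. So

$$|c_i|<\tfrac1{16}\qquad(i\ge p)\tag{16}$$

in both the true and the simulated formulas.

Near the query, it follows that $\chi(c_i)=\chi(2c_i)=1$ and $\Lambda(c_i)=0$ for $i\ge p$. Hence $f$ and all the $A_i$ agree in the two versions, and $A_i=0$ for $i>p$. For $g_\psi$ there are two cases.

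*Case 1: $x$ is outside the support of $A_p$.* Near the query, only blocks $i<p$ enter $u$, $s_\tau$ and $\eta_j$. These blocks are fully disclosed, so the two versions of $g_\psi$ agree.

*Case 2: $x$ is in the support of $A_p$.* By Lemma 1, $c_{p-1}>\frac14$. Thus $\|x_{p-1}\|\ge r/4$ and $\langle e_{p-1},x_{p-1}\rangle\ge\frac14\|x_{p-1}\|$.

The vector $e_{p-1}$ is the sum of a multiple of $q_0$, with coefficient in $(0,1]$, and a vector of norm at most $\frac1{32}$. Therefore $\langle q_0,x_{p-1}\rangle\ge\frac15\|x_{p-1}\|$.

Write $\hat w=w_{p-1,4\ell}$, $\hat w^*=w^*_{p-1,4\ell}(x)$ and $d=\|\hat w-\hat w^*\|$. Since the $O_k$ are orthogonal, $\|\hat w^*\|\ge4^{-4\ell}r/4$ and $\langle q_{4\ell},\hat w^*\rangle\ge\frac15\|\hat w^*\|$. By (14),

$$\tfrac15\|\hat w^*\|\le\tfrac1{20}\big(\|\hat w^*\|+d\big)+d,$$

so $d\ge\|\hat w^*\|/7$. Now (7) gives $\sqrt{2W}\ge\frac3{112}4^{-4\ell}r>t$. Thus $\zeta=1$ near the query in both versions.

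By (13), every undisclosed coordinate satisfies $|X_{pl}|<t$. Near the query, it therefore contributes $X_{pl}-\theta_\tau(X_{pl})=0$ to (8), for every $\tau\ge t$. So the two versions have the same $s_\tau$, and hence the same $\rho$. Since $\xi_{pj}$ and $\xi_{pj'}$ are disclosed, (10) shows that they also have the same $s-\eta_j$ and $s-\eta_{j'}$. By (9), the two versions of $g_\psi$ agree near the query.

**Step 5: conclusion.** On $\mathcal E$, induction over the queries shows that the true run equals the simulated run. By (16), its output satisfies $c_J<\frac1{16}$, so Lemma 4 gives $\|\nabla F(\hat x)\|\ge3\epsilon$.

Averaged over the random instance, $\mathbb E\|\nabla F(\hat x)\|\ge\frac32\epsilon$. The same inequality therefore holds for some fixed instance, which is admissible by Lemma 3. ∎

### A.4 Proof of Theorem 2

Take $\omega\equiv4$. Keep $\lambda,r,J,\ell,m,a$ and $Q=(J-1)\ell$, so that $Q\ge c\epsilon^{-4}$ and $a\le C\gamma$. We replace only $w$, $W$, $t$ and $\zeta$.

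Let $w=(w_1,\dots,w_{Q+1})\in(\mathbb R^D)^{Q+1}$, and draw independent uniform unit vectors $o_1,\dots,o_{Q+1}$. Put $t_0=r$, $t_k=\gamma t_{k-1}^3$ and $t=t_{Q+1}$. Define

$$\pi_k=\langle o_k,w_k\rangle\,\chi(\|w_k\|^2/4),\qquad\nu_0=1,\qquad\nu_k=1-\chi(\pi_k/t_k),$$

$$W=\tfrac12\|w\|^2+\sum_{k=1}^{Q+1}\Big[\tfrac12t_k^2-t_k\,\nu_{k-1}\,\theta_{t_{k-1}}(\pi_k)\Big],\qquad\zeta=1-\chi(s^2/t^2)\,\nu_{Q+1}.$$

**Admissibility.** For $1\le b\le3$, the $b$-th derivative of the $k$-th summand is at most $Ct_kt_{k-1}^{1-b}\le C\gamma t_{k-1}$. Summing over $k$ gives $\|\nabla^2W-I\|\le C\gamma$ and $\|\nabla^3W\|\le C\gamma$. In particular, the first two bounds in (7) still hold.

Near $w^*=(t_ko_k)_k$, every $\nu_k$ equals one and $W=\frac12\|w-w^*\|^2$. So $w^*$ is the minimizer, $\|w^*\|\le1$, and $\zeta=0$ near the graph of $y^*$.

The switch is locally constant unless $|s|\le t$. In that region, $\rho\le5t$ and $\|\nabla^b\zeta\|\le Ct^{-b}$, so (11) holds. The proofs of Lemmas 1, 2 and 4 now apply unchanged, and the proof of Lemma 3 verifies Assumptions 1–3.

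**Simulation.** Disclose the frames as before. Disclose $o_k$ after the $k$-th query is issued. Answer with all derivatives of the formulas in which the undisclosed $\xi$'s and $o$'s are replaced by zero.

As in Step 2, with probability tending to one, (13) holds and the $k$-th query satisfies $|\pi_{k'}|<t_{k'}/4$ for every $k'\ge k$. Then $\nu_{k'}=0$ near that query for every $k'\ge k$, in both versions. Thus $W$ depends locally only on $o_1,\dots,o_k$, and $\zeta=1$ locally.

The argument following (16), and the last paragraph of Case 2, show that the true and simulated $f$ and $g_\psi$ agree on a neighborhood of the query. All their derivatives therefore agree. Step 5 completes the proof. ∎

### A.5 Proof of Theorem 3

By Assumptions 1 and 2, the matrix $G$ in (2) has norm at most $4$ and is $C$-Lipschitz. Hence $y^*$ is 4-Lipschitz and $\bar\nabla f$ is $C$-Lipschitz. So $\nabla F$ is $L_F$-Lipschitz for an absolute constant $L_F\ge1$. Take $\alpha=1/L_F$.

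From $2^{-n}\le\omega(2^{-n})\le\epsilon\sqrt n\le\epsilon2^n$, we also get $n\ge\frac12\log_2(1/\epsilon)$.

**The estimator.** Fix $z=(x,y)$, and let $z^*=(x,y^*(x))$ and $d=\|y-y^*(x)\|$. Define

$$E_\psi(z)=\nabla^2_{xy}g_\psi(z)+G(z)\nabla^2_{yy}g_\psi(z),$$

which has mean zero. Differentiating $\nabla_yg_\psi(x,y^*(x))=0$ gives $E_\psi(z^*)=0$. By Assumption 4 and the bounds on $G$, with the convention $\omega(0)=0$,

$$\|E_\psi(z)\|\le5\omega(d)+C\min\{d,1\}\le C\omega(d).$$

The matrix $I-\frac12\nabla^2_{yy}g_{\mathcal B_i}$ lies between $0$ and $I$, so it dominates its own square. Its mean is at most $\frac34I$. Hence $\mathbb E\|v_i\|^2\le4(3/4)^i$.

Let $E_{\mathcal B_i}$ be the batch average of $E_\psi(z)$. The recursion of Algorithm 1 gives

$$h_i+Gv_i=h_{i-1}+Gv_{i-1}-\tfrac12E_{\mathcal B_i}v_{i-1},\qquad h_0+Gv_0=\bar\nabla f(z).$$

The increments are martingale differences. Since $\sum_{i\ge1}(3/4)^i/|\mathcal B_i|\le6/(\Gamma n)$, we obtain, conditionally on $z$,

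$$\mathbb E\|h_N-\nabla F(x)\|^2\le C\Big[(3/4)^N+\frac{\omega(d)^2}{\Gamma n}+d^2\Big].\tag{17}$$

Also, $\|h_N\|\le2+\sum_{i<N}\|v_i\|$. By Minkowski's inequality, $\mathbb E\|h_N\|^2\le C$, and so $\mathbb E\|x^k\|^2\le CK^2$.

**The lower level.** Convexity, smoothness and interpolation give $\|\nabla_yg_\psi\|^2\le2\langle\nabla_yg_\psi,\,y-y^*(x)\rangle$. A lower-level step therefore decreases $d^2$ by at least $\frac12\langle\nabla_yg_\psi,\,y-y^*(x)\rangle$. By strong convexity of $g$, this decrease is at least $d^2/4$ in expectation.

Since $\|y^*(x^k)\|\le1+4\|x^k\|$, after $T$ steps we have $\mathbb Ed^2\le CK^2(3/4)^T$. Recall that $K\le C\epsilon^{-2}$ and $n\ge\frac12\log_2(1/\epsilon)$. For every sufficiently large absolute $\Gamma$, it follows that

$$\mathbb Ed^2\le\min\{4^{-n},\epsilon^2/\Gamma\},\qquad(3/4)^N\le\epsilon^2/\Gamma.$$

By (4) and (5),

$$\mathbb E\,\omega(d)^2\le\omega(2^{-n})^2\,(1+4^n\,\mathbb Ed^2)\le2\epsilon^2n.$$

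The expectation of the right side of (17) is thus at most $C\epsilon^2/\Gamma$. This is at most $\epsilon^2/2$ for large $\Gamma$.

**The upper level.** With $\alpha=1/L_F$, smoothness gives

$$F(x^{k+1})\le F(x^k)-\tfrac\alpha2\|\nabla F(x^k)\|^2+\tfrac\alpha2\|h_N-\nabla F(x^k)\|^2.$$

Taking expectations and summing over $k$ yields

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x^k)\|^2\le\frac2{\alpha K}+\frac{\epsilon^2}2\le\epsilon^2.$$

Each iteration uses at most $T+1+\sum_i|\mathcal B_i|\le9\Gamma n+1$ queries, so the total is at most $Cn\epsilon^{-2}$. ∎
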